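# Non-Oblivious Local Search Is Optimal among Subquadratic Feasible-Query Algorithms over a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-oblivious local search of Filmus and Ward for maximum coverage over a matroid of rank $n$ has locality ratio $1-1/e^{[n]}$, where $e^{[n]}$ is a rational number slightly above $e$. We show that this ratio is an information-theoretic threshold. Fix $n\ge2$, let $s$ be the number of sets, and suppose that the objective can be evaluated only on independent sets. Local search comes within any fixed $\epsilon$ of the ratio with $O(s)$ evaluations. Every randomized algorithm that beats it by $\epsilon$ needs $\Omega(s^2)$.

This is a case of a general theorem. Take any polyhedral cone of monotone objectives that is closed under copying elements. At each fixed rank, the best ratio attainable with subquadratically many feasible queries equals the locality ratio of the best linear potential. No nonlinear function of the same values does better.

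We also characterize the threshold for monotone submodular maximization over partition matroids when arbitrary sets may be queried. At every rank $n\ge2$ it is strictly below the ratio $1-(1-1/n)^n$ available under a cardinality constraint. At rank two it equals $\frac12(1+1/e)$, for partition matroids and for general matroids alike.

**Keywords and phrases** maximum coverage; matroids; local search; query complexity

## 1 Introduction

In maximum coverage over a matroid, we choose an independent collection of sets whose union has maximum weight. The best polynomial-time ratio is $1-1/e$ unless $\mathsf P=\mathsf{NP}$ [4, 5]. Filmus and Ward [7] attained it by *non-oblivious* local search. Their algorithm exchanges one set at a time, guided by a potential that gives weight $\alpha_i$ to an element covered $i$ times. At rank $n\geq 2$, its locality ratio is $1-1/e^{[n]}$, where

$$e^{[n]}=\sum_{l=0}^{n-1}\frac1{l!}+\frac1{(n-1)!\,(n-1)} .$$

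They also proved that no other coefficients $\alpha_i$ give a better locality ratio.

The constant $e^{[n]}$ looks like a by-product of this particular form of potential. The resulting ratios are $2/3$ and $7/11$ at ranks two and three, where the greedy algorithm achieves $3/4$ and $19/27$ under a cardinality constraint. A potential could depend nonlinearly on the entire Venn diagram of the current solution. An algorithm could also remember its history, accept losses, or abandon local search altogether.

We ask whether any algorithm that learns only by evaluating feasible solutions can beat $1-1/e^{[n]}$ at a cost comparable to that of local search. The answer is no, for a reason that applies well beyond coverage.

### 1.1 Our contribution

We fix the rank $n\ge 2$ and let the size $s$ of the ground set grow. The objective is accessed through value queries. A query is *feasible* if it is an independent set. A ratio is a *threshold* if $O(s\log s)$ queries come arbitrarily close to it, while exceeding it by a constant takes $\Omega(s^2)$ queries.

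**Local search is optimal for feasible queries.** For every admissible class of objectives (Definition 2), the feasible-query threshold equals the best locality ratio of a potential of the form $\sum_{X\subseteq S}y_{|X|}f(X)$. This is Theorem 5. Admissible classes include coverage, concave coverage, monotone submodular, XOS and monotone subadditive functions.

The proof identifies the dual of the problem of designing a potential. A dual solution is an instance in which a bad base has exactly the same values on its subsets as each of its neighbors. Such an instance stops every subquadratic feasible-query algorithm.

**The threshold for coverage is $1-1/e^{[n]}$.** Theorem 6 gives an explicit instance of this kind. For monotone submodular functions, the feasible-query threshold lies between $1-1/e$ and $1-1/e^{[n]}$, which differ by less than $1/n!$.

**Arbitrary queries.** For monotone submodular functions over partition matroids, Theorem 10 characterizes the threshold in the standard value oracle model as a limit of linear programs. The optimal algorithm replaces the potential by no-regret dynamics. The threshold is strictly below $1-(1-1/n)^n$ at every rank (Theorem 11), and we compute it at rank two (Theorem 13).

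### 1.2 Comparison with existing results

Nemhauser and Wolsey [13] proved that under a cardinality constraint, the greedy ratio $1-(1-1/n)^n$ is optimal among algorithms making $O(s)$ value queries. Our results are matroid counterparts of that theorem, and the answers differ. For monotone submodular functions at rank two, the best ratios with nearly linearly many queries are as follows.

| Constraint | Queries | Ratio |
|---|---|---|
| cardinality | feasible or arbitrary | $3/4$ [13] |
| matroid | arbitrary | $\frac12(1+1/e)\approx0.684$ (Theorem 13) |
| matroid | feasible | $2/3$ (Corollary 7) |

To our knowledge, it was not known that matroids are strictly harder than cardinality constraints in this sense. The optimality theorem of [7] concerns only the choice of the $\alpha_i$, whereas ours covers all randomized algorithms in the stated query models.

Our lower bounds are quadratic, and they do not apply to algorithms that read the sets explicitly. The thresholds for coverage and submodular functions all tend to $1-1/e$ as $n$ grows. Our results determine what happens at each finite rank.

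### 1.3 Future work

We do not know a closed form for the arbitrary-query threshold when $n\ge3$, or whether partition matroids are the worst case there. We also leave open the best ratios with $O(s^k)$ queries for $2\le k<n$.

### 1.4 Paper organization

Section 2 reviews related work. Section 3 defines the model and the local search algorithm. Section 4 treats feasible queries, and Section 5 treats arbitrary queries. Two routine verifications appear in the appendix.

## 2 Related work

Non-oblivious local search is due to Alimonti [1] and to Khanna, Motwani, Sudan and Vazirani [12]. Filmus and Ward extended their algorithm to monotone submodular functions [8]. Buchbinder and Feldman [3] derandomized the approach, and Terao [16] built a nearly linear query algorithm on their potential. Restricted queries are studied by Feige and Tennenholtz [6] and in [18], with polynomial query budgets.

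The constant $1-1/e^{[n]}$ also arises as the optimal price of anarchy in Gairing's covering games [10]. Paccagnan, Chandan and Marden [11] design optimal utilities for related games by linear programming duality. These works optimize within a family of utility rules. Our addition is that a dual solution can be read as a query lower bound.

Several ingredients are borrowed. Hiding an optimal solution among decoys goes back to [13]. Converting an extremal small instance into an oracle lower bound follows the spirit of Vondrák's symmetry gap [17]. Keeping several elements per part appears in [3, 15]. Passing from an exchange inequality to no-regret dynamics is Roughgarden's smoothness argument [14].

## 3 Local search and balanced instances

An instance consists of a matroid of rank $n\ge2$ on a set $N$ of size $s$, and a monotone function $f\colon2^N\to\mathbb R_+$ with $f(\emptyset)=0$. We write OPT for the maximum value of a base. The matroid is known, and we count only queries to $f$.

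Algorithms may be randomized and computationally unbounded. Their ratio is the worst-case value of $\mathbb E[f(\text{output})]/\mathrm{OPT}$, and their query count is also taken in the worst case. Throughout, a *partition matroid* has parts $P_1,\dots,P_n$ and allows one element from each.

▶ **Definition 1.** A number $\theta$ is the *threshold* of a problem if the following hold for every fixed $\epsilon>0$.

- Some algorithm achieves ratio $\theta-\epsilon$ with $O(s\log s)$ queries.
- Every algorithm with ratio $\theta+\epsilon$ makes $\Omega(s^2)$ queries.

The implied constants may depend on $n$, on $\epsilon$ and on the class of objectives.

A *potential* assigns a number $g(S)$ to each base $S$. A base is a *local optimum* if no single exchange strictly increases $g$. The *locality ratio* is the infimum of $f(S)/\mathrm{OPT}$ over all instances and local optima.

A potential is *anonymous* if $g(S)$ depends only on the restriction of $f$ to subsets of $S$, up to renaming the elements of $S$. It is *linear* if

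$$g(S)=\sum_{\emptyset\neq X\subseteq S}y_{|X|}f(X)$$

for fixed reals $y_1,\dots,y_n$. For coverage functions, inclusion–exclusion recovers the Venn diagram of $S$ from the values of its subsets. The potential of [7] is therefore anonymous, and $2^n$ feasible queries evaluate it.

The following example contains the main idea. Take six elements of unit weight and the sets

$$S_1=\{3,5,6\},\quad O_1=\{1,2,3\},\qquad S_2=\{2,3,6\},\quad O_2=\{4,5,6\},$$

with parts $\{S_1,O_1\}$ and $\{S_2,O_2\}$. Each set has size three. Each base covers four elements, except for $\{O_1,O_2\}$, which covers six. Thus no anonymous potential distinguishes $\{S_1,S_2\}$ from its neighbors.

Now add many copies of $S_1$ and $S_2$ to their parts. Feasible queries reveal nothing until one of them contains both $O_1$ and $O_2$, and finding this pair takes quadratically many attempts.

To generalize the example, we need a class of objectives that permits copying.

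▶ **Definition 2.** A class $\mathcal C$ assigns a set $\mathcal C(N)$ of objectives to each finite set $N$. It is *admissible* if:

1. Each $\mathcal C(N)$ is a polyhedral convex cone.
2. For every $f\in\mathcal C(N)$ and every map $\sigma\colon N'\to N$, some $f'\in\mathcal C(N')$ satisfies $f'(X)=f(\sigma(X))$ whenever $\sigma$ is injective on $X$.
3. Some function in the class is positive on a singleton.

Weighted coverage functions form a finitely generated cone, and they satisfy the second condition by copying sets. The same is true when an element covered $i$ times contributes $\varphi(i)$ times its weight, for a fixed nondecreasing $\varphi$ with $\varphi(0)=0<\varphi(1)$. For monotone submodular, XOS and monotone subadditive functions, take $f'(X)=f(\sigma(X))$ for all $X$.

Let $D=\{S_1,\dots,S_n,O_1,\dots,O_n\}$ be a set of $2n$ symbols. For $h\in\mathcal C(D)$ and disjoint $T,I\subseteq[n]$, write

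$$h(T,I)=h(\{S_i:i\in T\}\cup\{O_i:i\in I\}).$$

▶ **Definition 3.** A function $h\in\mathcal C(D)$ is *balanced* if $h(T,\{i\})=h(T+i,\emptyset)$ whenever $i\notin T$. We set

$$\rho_n(\mathcal C)=\min\{h([n],\emptyset):\ h\in\mathcal C(D)\text{ is balanced and }h(\emptyset,[n])=1\}.$$

This is a linear program, and it is bounded below by zero. To see that it is feasible, use conditions 2 and 3 to obtain a function on $[n]$ that is positive on $[n]$. Then map both $S_i$ and $O_i$ to $i$, and rescale. The minimum is therefore attained.

The algorithm is best-improvement local search with a limit on the number of steps.

**Algorithm 1** LocalSearch$(g,L)$

```
S ← an arbitrary base
repeat at most L times
    S' ← a base maximizing g among the single exchanges of S
    if there is no such S', or g(S') ≤ g(S), then stop
    S ← S'
return the visited base with the largest value of f
```

## 4 Analysis for feasible queries

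Both of our lower bounds use the following standard observation.

▶ **Lemma 4.** *Fix a matroid, a function $f_*$, and a random objective $f_o$ whose optimum is always at least $1$. Suppose that $f_*(X)\le\theta$ for all independent $X$. Suppose also that $\Pr[f_o(X)\ne f_*(X)]\le p$ for every permitted query $X$, including every independent set. Then an algorithm making $Q$ queries has ratio at most $\theta+(Q+1)p$ on some $f_o$.*

**Proof.** Fix the algorithm's coins, run it against $f_*$, and count its output as one more query. With probability at least $1-(Q+1)p$, the function $f_o$ agrees with $f_*$ on all these queries. In that case the run against $f_o$ is identical and has ratio at most $\theta$. Otherwise its ratio is at most $1$. Average over the coins. ◀

▶ **Theorem 5.** *Let $\mathcal C$ be admissible, let $n\ge2$, and let $\rho=\rho_n(\mathcal C)$.*

*(a) Some linear potential $g$ has locality ratio at least $\rho$ over all matroids of rank $n$. For every $\epsilon>0$, there is a constant $L$ such that* LocalSearch$(g,L)$ *achieves ratio $\rho-\epsilon$ with $O(s)$ feasible queries.*

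*(b) No anonymous potential has locality ratio greater than $\rho$.*

*(c) On a fixed partition matroid, every algorithm making $Q$ feasible queries has ratio at most*

$$\rho+(Q+1)\binom n2\lfloor s/n\rfloor^{-2}.$$

*In particular, $\rho$ is the feasible-query threshold for $\mathcal C$ over matroids of rank $n$.*

**Proof.** (a) By linear programming duality, there are reals $y_{T,i}$ such that every $h\in\mathcal C(D)$ satisfies

$$h([n],\emptyset)+\sum_{i}\sum_{T\not\ni i}y_{T,i}\bigl(h(T,\{i\})-h(T+i,\emptyset)\bigr)\ \ge\ \rho\,h(\emptyset,[n]).\tag{1}$$

The cone $\mathcal C(D)$ is invariant under permuting the indices, by condition 2. Averaging (1) over all permutations, we may assume that $y_{T,i}$ depends only on $|T|$. Write it as $y_{|T|+1}$, and let $g$ be the linear potential with these coefficients.

Let $S$ be any base and $O$ an optimal base. By Brualdi's theorem [2], we can number their elements so that $S-S_i+O_i$ is a base for every $i$, with $S_i=O_i$ for common elements. Map the symbols of $D$ to these elements. This map is injective on every set occurring in (1), so condition 2 lets us apply (1) to $f$. The inner sum is exactly the change in $g$ under the $i$th exchange. Hence

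$$f(S)+\sum_{i=1}^n\bigl(g(S-S_i+O_i)-g(S)\bigr)\ \ge\ \rho\cdot\mathrm{OPT}.\tag{2}$$

At a local optimum the sum is nonpositive, which proves the bound on the locality ratio.

Let $C=\sum_j\binom nj|y_j|$, so that $|g|\le C\cdot\mathrm{OPT}$ on all bases. Within $L$ steps, the algorithm visits a base at which no exchange gains more than $2C\cdot\mathrm{OPT}/L$. By (2), this base has ratio at least $\rho-2nC/L$. Each step makes $O(n2^ns)$ feasible queries.

(b) Let $h$ attain the minimum in Definition 3, and use the partition matroid with parts $\{S_i,O_i\}$. Balance says that the restriction of $h$ to $S-S_i+O_i$ is its restriction to $S=\{S_1,\dots,S_n\}$, with $S_i$ renamed. So $S$ is a local optimum of every anonymous potential. Its value is $\rho$, while $\mathrm{OPT}\ge1$.

(c) Divide $N$ into parts $P_i$ of size at least $\lfloor s/n\rfloor$. Choose $o_i\in P_i$ uniformly and independently. Map $o_i$ to $O_i$ and the rest of $P_i$ to $S_i$, and let $f_o\in\mathcal C(N)$ be obtained from $h$ by condition 2. Define $f_*$ in the same way, mapping all of $P_i$ to $S_i$.

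Both maps are injective on independent sets. Thus $f_o(\{o_1,\dots,o_n\})=1$, and $f_*\le\rho$ on independent sets. By balance, $f_o(X)=f_*(X)$ for every independent $X$ containing at most one $o_i$. A fixed independent set contains two of them with probability at most $\binom n2\lfloor s/n\rfloor^{-2}$. Apply Lemma 4. ◀

We now solve the linear program for coverage. The instance below combines the element types in the proof of [7, Theorem 11], using the multipliers from that proof as weights. The new point is that this combination is balanced.

▶ **Theorem 6.** *For every $n\ge2$, the feasible-query threshold for weighted maximum coverage over matroids of rank $n$ is $1-1/e^{[n]}$.*

**Proof.** The potential of Filmus and Ward is anonymous and has locality ratio at least $1-1/e^{[n]}$ [7, Theorem 5]. By Theorem 5(b), $\rho_n\ge1-1/e^{[n]}$. It remains to construct a balanced instance with this ratio.

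An element $(J,k)$ belongs to $O_k$, to the sets $S_j$ with $j\in J$, and to no other set. The universe consists of

- the elements $(J,k)$ with $k\notin J$, of weight $(n-1-|J|)!/n!$;
- the elements $([n],k)$, of weight $1/(n!\,(n-1))$.

For $l<n$, the elements with $|J|=l$ have total weight

$$n\binom{n-1}{l}\frac{(n-1-l)!}{n!}=\frac1{l!}.$$

Those with $J=[n]$ have total weight $1/((n-1)!\,(n-1))$. So the sets $O_k$ cover weight $e^{[n]}$, and the sets $S_j$ miss weight exactly $1$.

The *pattern* of an element is the set of indices at which the current base covers it. Replace $S_i$ by $O_i$, and fix $J\subseteq[n]-i$ with $|J|=l$. The only element whose pattern changes from $J$ to $J+i$ is $(J,i)$, of weight $(n-1-l)!/n!$.

The elements whose pattern changes from $J+i$ to $J$ are those of the form $(J+i,k)$ with $k\ne i$. If $l<n-1$, there are $n-1-l$ of them, each of weight $(n-2-l)!/n!$. If $l=n-1$, there are $n-1$ of them, each of weight $1/(n!\,(n-1))$. In both cases their total weight is $(n-1-l)!/n!$.

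Every pattern therefore keeps its total weight under the exchange. The value of a subcollection is the total weight of the patterns that meet its index set, so the instance is balanced. ◀

The exponent $2$ in this lower bound cannot be raised. For $n=2$, exhaustive search uses $O(s^2)$ queries. For $n\ge3$, guess one set and run local search on the contraction, as in [7, Theorem 9]. This takes $O(s^2)$ feasible queries and approaches the ratio $1-(n-1)/(n\,e^{[n-1]})$, which exceeds $1-1/e^{[n]}$.

▶ **Corollary 7.** *For monotone submodular functions over matroids of rank $n\ge2$, the feasible-query threshold lies in $[1-1/e,\ 1-1/e^{[n]}]$. For $n=2$ it equals $2/3$.*

**Proof.** Coverage functions are submodular, which gives the upper bound. The lower bound follows from Theorem 5(b) and the linear potential of [8], whose locality ratio is at least $1-1/e$.

For $n=2$, let $h$ be balanced with $h(\{O_1,O_2\})=1$. Put $a=h(\{S_1\})+h(\{S_2\})$ and $b=h(\{S_1,S_2\})$. Subadditivity and balance give $a\ge1$. Monotonicity, submodularity and balance give

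$$1\le b+\bigl(h(\{O_1,S_2\})-h(\{S_2\})\bigr)+\bigl(h(\{S_1,O_2\})-h(\{S_1\})\bigr)=3b-a .$$

Hence $b\ge2/3=1-1/e^{[2]}$. ◀

## 5 Analysis for arbitrary queries

In this section $f$ is monotone submodular and any set may be queried. Exact copies no longer hide anything, because two of them can be queried together. We replace each $S_i$ by a supply of interchangeable decoys. Let $\mathbf e_i$ denote the $i$th unit vector and $\mathbf 1$ the all-ones vector.

▶ **Definition 8.** A *profile of depth $m\le\infty$* is a function $H(b,I)$, defined for integer vectors $b\in\mathbb N^n$ with all $b_i\le m$ and for $I\subseteq[n]$, with the following properties. It is nondecreasing and $H(0,\emptyset)=0$. The gain from adding $\mathbf e_i$ to $b$, or a new index to $I$, is nonincreasing in $(b,I)$.

The profile is *balanced* if $H(b,\{i\})=H(b+\mathbf e_i,\emptyset)$ whenever $b_i<m$. Let $\tau_{n,m}$ be the infimum of $H(\mathbf 1,\emptyset)$ over balanced profiles of depth $m$ with $H(0,[n])=1$. Write $\tau_n=\tau_{n,\infty}$.

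Equivalently, a profile describes a monotone submodular function with $m$ interchangeable decoys and one special element $O_i$ in each part. The vector $b$ counts the chosen decoys, and $I$ lists the chosen special elements.

Replacing $H$ by $\min(H,1)$ preserves all these conditions, so we may assume $H\le1$. For finite $m$, the value $\tau_{n,m}$ is given by a linear program, and it is nondecreasing in $m$. A pointwise limit of optimal profiles, along a diagonal subsequence, shows that $\tau_{n,m}\to\tau_n$ and that $\tau_n$ is attained.

For the lower bound we must also neutralize large queries, which are likely to contain several special elements. Fix an optimal profile $H\le1$ of infinite depth, and extend it to coordinates $b_i=\infty$ by taking limits. Balance extends to these limits. Moreover, $H(b,I)$ does not depend on whether $i\in I$ when $b_i=\infty$, because

$$0\le H(b,I+i)-H(b,I)\le H(b+\mathbf e_i,\emptyset)-H(b,\emptyset)\longrightarrow0\quad\text{as }b_i\to\infty.\tag{3}$$

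Given special elements $o_i\in P_i$ and a set $X$, let $b(X)$ count the other elements of $X$ in each part, and let $I(X)=\{i:o_i\in X\}$. Fix an integer $M$. Let $R\subseteq[n]$ contain each $i$ independently with probability $\min(1,|X\cap P_i|/M)$. Define

$$f_o(X)=\mathbb E_R\,H\bigl(b(X)+\infty\cdot\mathbf 1_R,\ I(X)\bigr).$$

▶ **Lemma 9.** *The function $f_o$ is monotone and submodular, and $f_o(\emptyset)=0$.*

The proof is in Section A.1.

▶ **Theorem 10.** *For every $n\ge2$, the arbitrary-query threshold for monotone submodular maximization over partition matroids of rank $n$ is $\tau_n$.*

**Proof.** *Lower bound.* Take parts of size at least $\lfloor s/n\rfloor$, and choose the $o_i$ uniformly and independently. Define $f_*$ like $f_o$, but treating every element as a decoy. Then $f_o(\{o_1,\dots,o_n\})\ge1$. For independent $X$ we have $\Pr[R\ne\emptyset]\le n/M$, so $f_*(X)\le\tau_n+n/M$.

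Call a part *small* for $X$ if $|X\cap P_i|<M$. Every other part belongs to $R$ with certainty, so by (3) its special element has no effect. If $X$ contains at most one special element from small parts, balance gives $f_o(X)=f_*(X)$. For fixed $X$, this condition fails with probability at most $\binom n2M^2\lfloor s/n\rfloor^{-2}$. Apply Lemma 4 with $M=\lceil2n/\epsilon\rceil$.

*Algorithm.* Choose a finite $m$ with $\tau_{n,m}\ge\tau_n-\epsilon/2$. By duality, there are reals $y_{b,i}$ such that every profile of depth $m$ satisfies

$$H(\mathbf 1,\emptyset)+\sum_i\sum_{b:\,b_i<m}y_{b,i}\bigl(H(b,\{i\})-H(b+\mathbf e_i,\emptyset)\bigr)\ge\tau_{n,m}H(0,[n]).\tag{4}$$

These multipliers need not come from a single potential, so we give each part its own payoff.

A *state* $x$ places an element $x_{ij}\in P_i$ in each slot $(i,j)\in[n]\times[m]$, with repetitions allowed. A set $Z$ of slots has *shape* $b$ if it has $b_i$ slots in row $i$ for each $i$. Let $x(Z)$ be the set of elements in those slots. For $a\in P_i$, define

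$$u_{ij}(a,x)=\sum_{b:\,b_i<m}y_{b,i}\;\mathbb E_Z\,f(x(Z)+a),$$

where $Z$ is uniform among the sets of shape $b$ that avoid $(i,j)$. This payoff does not depend on $x_{ij}$.

Let $O=\{O_1,\dots,O_n\}$ be optimal, with $O_i\in P_i$. Let $H_x(b,I)$ be the average of $f(x(Z)\cup\{O_i:i\in I\})$ over all $Z$ of shape $b$. It is a profile, since it symmetrizes a monotone submodular function of the slots and special elements.

If $j$ is uniform, the set $Z$ in the definition of $u_{ij}$ is uniform of shape $b$, and $Z+(i,j)$ is uniform of shape $b+\mathbf e_i$. So (4) becomes

$$H_x(\mathbf 1,\emptyset)+\frac1m\sum_{i,j}\bigl(u_{ij}(O_i,x)-u_{ij}(x_{ij},x)\bigr)\ge\tau_{n,m}\mathrm{OPT}.\tag{5}$$

First compute $v=\max_af(\{a\})\le\mathrm{OPT}$. By subadditivity, all payoffs are bounded in absolute value by a constant times $v$. For $L$ rounds, let each slot independently sample its element using the Hedge algorithm [9], and then evaluate its payoff for every element of its part. Each round takes $O(s)$ queries.

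Against any fixed element, Hedge has expected average regret $O(v\sqrt{\log s/L})$. For a suitable $L=O(\log s)$, the second term of (5) therefore has expected average at most $\epsilon\cdot\mathrm{OPT}/2$.

Return the best base formed by choosing one slot per row of a visited state. Its value is at least $H_x(\mathbf 1,\emptyset)$ for every visited $x$. Averaging (5) gives ratio at least $\tau_n-\epsilon$. ◀

Arbitrary queries do not restore the ratio available under a cardinality constraint.

▶ **Theorem 11.** *For every $n\ge2$ we have $\tau_n<1-(1-1/n)^n$.*

**Proof.** Consider a walk on $\mathbb N^n$ that repeatedly adds a uniformly random unit vector. Let $G(b)$ be the probability that the walk started at $b$ visits $\mathbf 1$. Then $G$ has finite support, $G(\mathbf 1)=1$, $G(0)=n!/n^n<1$, and $G(b)\ge\frac1n\sum_iG(b+\mathbf e_i)$.

Put $q=1-1/n$ and $|b|=\sum_ib_i$. For $\eta\geq0$, define

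$$r(b)=q^{|b|}(1+\eta G(b)),\qquad d_i(b)=r(b)-r(b+\mathbf e_i).$$

The inequality for $G$ gives $\sum_id_i(b)\ge r(b)$. Set

$$\psi(b,I)=r(b)-\sum_{i\in I}d_i(b)\quad(I\ne[n]),\qquad\psi(b,[n])=0.$$

We claim that, for small $\eta>0$, all first differences of $\psi$ are nonpositive and all second differences are nonnegative.

For fixed $b$, the function $\psi(b,\cdot)$ is obtained from a modular function by raising its value at $[n]$. Its second differences in two indices of $I$ are thus nonnegative. Differences involving only points with $I=[n]$ vanish. Every remaining inequality is strict at $\eta=0$, where $\psi(b,I)=(1-|I|/n)q^{|b|}$. Changing $\eta$ affects only finitely many values of $\psi$, so the claim follows by continuity.

Thus $H=1-\psi/r(0)$ is a profile with $H(0,[n])=1$. It is balanced because $\psi(b,\{i\})=r(b+\mathbf e_i)$. Finally,

$$H(\mathbf 1,\emptyset)=1-q^n\frac{1+\eta}{1+\eta G(0)}<1-q^n. \qquad ◀$$

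At rank two we can find the extremal profile. It is built from the numbers

$$A_j=\sum_{k\ge0}\frac{k+1}{(j+k)!}\qquad(j\ge0).$$

The constants of [7] reappear here, since $A_{j+2}=j\,(e^{[j+1]}-e)$ for $j\ge1$. The next lemma is proved in Section A.2.

▶ **Lemma 12.** *We have $A_0=2e$, $A_1=e$ and $A_2=1$. For all $j\ge0$,*

$$A_j\ge(j+1)A_{j+1},\qquad A_j=(j+2)A_{j+1}-jA_{j+2}.$$

*For $j\ge1$, put $\theta_j=A_{j+1}/A_j$ and $\kappa_j=1-(j-1)\theta_j$. Then*

$$0<\kappa_j\le1,\qquad\theta_j=\frac1{j+1+\kappa_{j+1}},\qquad\kappa_j=(2+\kappa_{j+1})\theta_j,\qquad(j-2)\kappa_{j+1}\le2.$$

▶ **Theorem 13.** *We have $\tau_2=\frac12(1+1/e)$. This is the arbitrary-query threshold for monotone submodular maximization over all matroids of rank two.*

**Proof.** Let $H\le1$ be balanced with $H(0,\{1,2\})=1$, and put $r(b)=1-H(b,\emptyset)$. Averaging over the two orders of the parts, we may assume $r(i,j)=r(j,i)$. Since $H(b,\{1,2\})=1$ for all $b$, we have:

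1. $r\ge0$ and $r(0,0)=1$;
2. $r(b+\mathbf e_1)+r(b+\mathbf e_2)\le r(b)$;
3. all second differences of $r$, pure and mixed, are nonnegative.

Conversely, any such $r$ defines a balanced profile by

$$H(b,\emptyset)=1-r(b),\qquad H(b,\{i\})=1-r(b+\mathbf e_i),\qquad H(b,\{1,2\})=1.$$

Indeed, the first two properties imply that $r$ is nonincreasing. The third makes the gains of decoys nonincreasing. The gain of $O_1$ is $r(b)-r(b+\mathbf e_1)$ without $O_2$ and $r(b+\mathbf e_2)$ with it. Both are nonincreasing in $b$, and the second property orders them correctly. The case of $O_2$ is symmetric.

It therefore suffices to show that the maximum of $r(1,1)$ is $\frac12(1-1/e)$.

*Construction.* Put $a_j=A_j/(2e)$, and define

$$r(j,i)=r(i,j)=a_j-i\,a_{j+1}\qquad(i\le j).$$

The recurrence in Lemma 12 says that the formula for $r(j,i)$ remains valid at $i=j+1$. The first inequality of that lemma gives $r\ge0$.

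Let $i\le j$. Then

$$r(j,i)-r(j,i+1)=a_{j+1}\ge r(j+1,i),$$

which is property 2. The mixed second difference at $(j,i)$ is $a_{j+1}-a_{j+2}\ge0$.

The function $r(j,\cdot)$ is linear on $\{0,\dots,j+1\}$. By symmetry, the only remaining pure second differences are $r(j,i)-2r(j+1,i)+r(j+2,i)$ with $i\le j$. The quantity $r(j,i+1)-r(j+1,i)$ is linear in $i$ with slope $a_{j+2}-a_{j+1}\le0$, and it vanishes at $i=j$. It is thus nonnegative, and property 2 gives $r(j,i)\ge2r(j+1,i)$. This proves property 3.

Finally, $r(1,1)=a_1-a_2=\frac12(1-1/e)$.

*Optimality.* Let $r$ be any symmetric function with the three properties. Write

$$u_j=r(j,0),\qquad d_j=u_j-r(j,1),\qquad x_j=r(j,j+1)=r(j+1,j).$$

Property 2 gives $u_{j+1}\le d_j$ and $u_1\le1/2$. It also gives $x_j\le r(j,j)/2$. Since $r(j+1,j+1)\le x_j$, it follows that $x_j\to0$. Convexity of $r(j,\cdot)$ gives

$$u_j\le x_j+(j+1)d_j\qquad(j\ge1),\tag{6}$$

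$$x_{j-1}\le\frac2j(u_j-d_j)+\frac{j-2}j\,x_j\qquad(j\ge2).\tag{7}$$

Set $E_j=x_{j-1}-\kappa_ju_j$. Then $x_j\le E_{j+1}+\kappa_{j+1}d_j$. Substituting this in (6) yields

$$d_j\ge\theta_j(u_j-E_{j+1}).\tag{8}$$

For $j\ge2$, put $\gamma_j=(2-(j-2)\kappa_{j+1})/j$. Lemma 12 gives $0\le\gamma_j\le2/j$ and $2/j-\gamma_j\theta_j=\kappa_j$. Substituting the bound on $x_j$ in (7), and then using (8), we obtain

$$x_{j-1}\le\frac2ju_j-\gamma_jd_j+\frac{j-2}jE_{j+1}\le\kappa_ju_j+\Bigl(\gamma_j\theta_j+\frac{j-2}j\Bigr)E_{j+1}.$$

The last coefficient lies in $[0,1]$, so $E_j\le\max(E_{j+1},0)$. Since $E_j\le x_{j-1}\to0$, we conclude that $E_2\le0$. Now (8) gives $d_1\ge\theta_1u_1=u_1/e$, and

$$r(1,1)=u_1-d_1\le\tfrac12(1-1/e).$$

*General matroids.* The lower bound already holds for a partition matroid. For the algorithm, discard loops and color each parallel class randomly with one of two colors. Every pair of differently colored elements is a base. A fixed optimal base receives both colors with probability $1/2$. Run the algorithm of Theorem 10 on $O(\log(1/\epsilon))$ independent colorings, skipping those that use only one color, and return the best result. ◀

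## A Appendix

### A.1 Proof of Lemma 9

Let $\Phi(X,R)=H(b(X)+\infty\cdot\mathbf 1_R,I(X))$, viewed as a set function on the disjoint union of $N$ and $[n]$. With a finite $K$ in place of $\infty$, each $i\in R$ acts as a bundle of $K$ additional decoys, and the function is monotone submodular. The limit $\Phi$ is therefore monotone submodular too.

Write $p_i(X)=\min(1,|X\cap P_i|/M)$. For $a\in P_i\setminus X$, let $\delta(X)=p_i(X+a)-p_i(X)$. With $R$ sampled according to $p(X)$,

$$f_o(X+a)-f_o(X)=\mathbb E\bigl[\Phi(X+a,R)-\Phi(X,R)\bigr]+\delta(X)\,\mathbb E\bigl[\Phi(X+a,R+i)-\Phi(X+a,R-i)\bigr].$$

Couple the sets $R$ so that they grow with $X$. Both expectations are then nonnegative and nonincreasing in $X$. The same is true of $\delta(X)$. This proves monotonicity and submodularity. Finally, $f_o(\emptyset)=H(0,\emptyset)=0$. ◀

### A.2 Proof of Lemma 12

Let $T_j=\sum_{l\ge j}1/l!$. Directly from the series,

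$$A_j-A_{j+1}=T_j,\qquad A_{j+1}=\sum_{l\ge j+1}\frac{l-j}{l!}=T_j-jT_{j+1}.$$

These identities give $A_1=e$, $A_2=1$ and $A_0=2e$. They also give

$$A_j-(j+2)A_{j+1}+jA_{j+2}=T_j-A_{j+1}-jT_{j+1}=0.$$

The inequality $A_j\ge(j+1)A_{j+1}$ holds term by term. Hence $0<\theta_j\le1/(j+1)$ and $0<\kappa_j\le1$.

Dividing the recurrence by $A_{j+1}$ gives $1/\theta_j=j+2-j\theta_{j+1}=j+1+\kappa_{j+1}$. Consequently,

$$\kappa_j=\bigl(1/\theta_j-(j-1)\bigr)\theta_j=(2+\kappa_{j+1})\theta_j.$$

Applying this identity twice gives $\kappa_{j+2}\le3/(j+3)$ and then $\kappa_{j+1}\le(2+3/(j+3))/(j+2)$. For $j\ge2$, it follows that

$$(j-2)\kappa_{j+1}\le\frac{2(j-2)+3}{j+2}<2.$$

For $j=1$ the left-hand side is negative. ◀
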